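# Minimalist Thompson Sampling Adapts to the Effective Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimalist Thompson Sampling (MINTS) was designed for bandits with structural constraints, yet its finite-time guarantee, of order $\sqrt{KT\log K}$, covers only $K$ unrelated arms. We prove that under Lipschitz constraints, on a finite or continuous decision set, the same guarantee holds with $K$ replaced by an instance-dependent effective number of arms. Below dimension two, the algorithm is unchanged. In higher dimensions, it suffices to round each posterior draw to a net. A refined bound improves the original one even for unrelated arms, when many of them are nearly optimal. We also show that MINTS cannot avoid the logarithmic factor. Finally, without a dimension condition, correct constraints can cause linear regret over horizons of arbitrary polynomial length.

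**Keywords:** Thompson sampling, profile likelihood, Lipschitz bandits, regret analysis.

## 1 Introduction

A bandit problem with many decisions becomes tractable when one observation is informative about several of them. Such knowledge usually takes the form of constraints on the mean rewards, which are awkward to express through a prior. Wang (2025) proposed to put a prior on the location of the optimum alone, and to remove the mean rewards by constrained maximum likelihood. Sampling from the resulting posterior gives the MINTS algorithm.

The main theorem of that paper concerns $K$ unrelated arms with 1-sub-Gaussian rewards and gaps $\Delta_j$. With a Gaussian working likelihood of scale $\sigma>1$, the regret satisfies
$$
\mathbb E\mathcal R(T)\le C_\sigma\bigg(\min\Big\{\sum_{j:\Delta_j>0}\frac{\log T}{\Delta_j},\ \sqrt{KT\log K}\Big\}+\sum_j\Delta_j\bigg).\tag{1}
$$
This bound does not apply once constraints are imposed, and it is vacuous on a continuum. We extend it to Lipschitz bandits, one of the problems that motivated the algorithm, and show that MINTS pays only for distinguishable near-optimal decisions.

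**Main contributions.**

- (Regret bound) Theorem 1 replaces $K$ in (1) by an effective number of arms, for every $\sigma>1$ and without knowledge of the horizon. On an interval, unmodified MINTS has regret $O(T^{2/3}\log^{1/3}T)$ in general and $O(\sqrt T)$ for objectives with sharp peaks. A rounding step extends the theorem to every dimension.
- (Refinement) Theorem 2 shows that MINTS also benefits from a large set of near-optimal decisions. Already for unrelated arms, this improves the bounds of Wang (2025) by a factor as large as $\sqrt K/\log K$.
- (Limits) The logarithmic factor in the worst-case bound is necessary for MINTS. Moreover, (1) is false under general Lipschitz constraints, so some geometric condition is needed.

**Related work.** The closest work is the follow-up by Wang (2026). It retains (1) for unrelated arms and adds almost-sure asymptotics for finitely many arms with constraints, including sharp constants for unstructured and unimodal bandits. Those results do not bound the expected regret of constrained MINTS at a finite horizon. To our knowledge, ours are the first such bounds. MINTS is also related to minimum empirical divergence and Maillard sampling (Honda and Takemura, 2011; Bian and Jun, 2022).

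Lipschitz bandits are usually solved by adaptive discretization (Bubeck et al., 2011; Kleinberg et al., 2019), and we use the covering numbers from that literature. Potfer and Perchet (2026) obtain faster rates when the set of maximizers is large. Section 4 compares our bounds with these results. Kang et al. (2024) combine zooming with randomized indices, and Grant and Leslie (2020) bound the Bayesian regret of Thompson sampling with a prior on the whole function.

Several of our tools are borrowed. Charging suboptimal draws to draws near the optimum is the idea of Agrawal and Goyal (2017), also used by Wang (2025). The noiseless instance in Proposition 1 follows their lower bound for Thompson sampling. The rounding rule refines scale $s$ after $s^{-2}$ plays, as zooming algorithms do (Slivkins, 2014). Chaining and mixtures of supermartingales are standard. The new ingredient is a tapered perturbation of Lipschitz functions, which lets us compare profile likelihoods locally under adaptive sampling.

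**Outline.** Section 2 describes the model and algorithms. Section 3 states the regret bounds. Section 4 gives examples and lower bounds, and Section 5 lists open questions. The proofs are in the appendices.

**Notation.** Let $\mathbb D=\{2^j:j\in\mathbb Z\}$, $a\vee b=\max\{a,b\}$, $a_+=a\vee0$ and $\log_+a=(\log a)_+$. The positive constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters $(\sigma,L,A,d)$ below. A subscript such as $C_\eta$ marks additional dependence. Constants in $O(\cdot)$ may depend on the instance.

## 2 Preliminaries

### 2.1 Lipschitz bandits

Let $(\mathcal X,\rho)$ be a compact metric space, where $\rho$ may take the value $+\infty$. Write $B(x,r)$ for a closed ball. The parameter space is
$$
\Theta=\{\theta:\mathcal X\to\mathbb R:\ |\theta(x)-\theta(y)|\le\rho(x,y)\text{ for all }x,y\}.
$$
In round $t$, the agent plays $x_t$ and observes $y_t=f(x_t)+\xi_t$. Define $f^*=\max f$, the gap $\Delta(x)=f^*-f(x)$, and the regret $\mathcal R(T)=\sum_{t\le T}\Delta(x_t)$.

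**Assumption 1 (Rewards).** The function $f$ is $L$-Lipschitz for some $L\in(0,1)$. Given the past and the agent's randomization in round $t$, the noise satisfies $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Thus the working Lipschitz constant exceeds the true one, just as the working noise level $\sigma>1$ does. The agent has a prior $Q_0$ on $\mathcal X$ for the location of the optimum.

**Assumption 2 (Dimension).** There are $A\ge1$ and $d\ge0$ such that
$$
Q_0(B(x,r))\le A(r/s)^d\,Q_0(B(y,s))\qquad\text{for all }x,y\in\mathcal X,\ 0<s\le r<\infty.
$$

**Example 1 (Unrelated arms).** Take $K$ points at mutual distance $+\infty$, with the uniform prior. Then $\Theta=\mathbb R^K$, and we may take $L=1/2$, $A=1$, $d=0$. This is the setting of (1).

**Example 2 (Continuum of arms).** Let $f:[0,1]^d\to[0,1]$ be $M_0$-Lipschitz, with $M_0\ge1$. Take $\rho(x,y)=2M_0\|x-y\|_2$ and the uniform prior. Then $L=1/2$, and $A$ depends only on $d$. The same holds on a regular grid of any size.

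**Example 3 (Pricing).** Let the prices form the interval $[0,1]$ or a regular grid in it. If valuations have a density bounded by $M_0\ge1$, the expected revenue is $M_0$-Lipschitz. With revenue as the reward, this is Example 2 with $d=1$. (The experiments of Wang (2025) constrain the demand curve instead.)

### 2.2 MINTS and its rounded version

Fix $\sigma>1$. The excess negative log-likelihood after $t$ rounds is
$$
\ell_t(\theta)=\frac1{2\sigma^2}\bigg(\sum_{i\le t}[y_i-\theta(x_i)]^2-\min_{\theta'\in\Theta}\sum_{i\le t}[y_i-\theta'(x_i)]^2\bigg).
$$
The minimum exists, because the attainable vectors of fitted values form a closed polyhedron. The profile loss and the generalized posterior are
$$
\Lambda_t(x)=\inf\{\ell_t(\theta):\theta\in\Theta,\ \theta(x)=\max\theta\},\qquad
Q_t(\mathrm dx)=\frac{e^{-\Lambda_t(x)}}{S_t}Q_0(\mathrm dx),
$$
where $S_t=\int e^{-\Lambda_t}\mathrm dQ_0$. The infimum can be taken over the functions $\min\{\theta,\theta(x)\}$ with $\theta$ in a countable dense subset of $\Theta$, so it is measurable.

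For each $s>0$, fix a maximal set $\mathcal N_s$ of points at mutual distance greater than $s$. Choose these sets so that $\mathcal N_1\subseteq\mathcal N_{1/2}\subseteq\mathcal N_{1/4}\subseteq\cdots$. Let $\pi_s(x)$ be the point of $\mathcal N_s$ nearest to $x$, with ties broken in a fixed order.

Both algorithms draw $\tilde x_t\sim Q_{t-1}$ in round $t$.

- **MINTS** (Wang, 2025) plays $x_t=\tilde x_t$.
- **Rounded MINTS** plays $x_t=\pi_s(\tilde x_t)$. Here the *scale* $s$ is the largest of $1,\frac12,\frac14,\dots$ for which $\pi_s(\tilde x_t)$ has been played fewer than $s^{-2}$ times.

They coincide in Example 1.

The proof of (1) compares two profile likelihoods by editing two coordinates of a fitted vector. Under constraints, an edit at one point spreads to other points, whose noise may have been overfitted. Its cost enters $Q_t$ through an exponential, so an error of order $\log T$ would already spoil the rate. We will construct edits whose cost has a bounded exponential moment, uniformly over time.

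## 3 Theoretical analysis for Lipschitz bandits

Let $\mathcal K(E,r)$ be the smallest number of balls of radius $r$ that cover $E\subseteq\mathcal X$. Set
$$
\mathcal X_r=\{r<\Delta\le2r\},\qquad n(r)=\sup_{s\ge r}\mathcal K(\{\Delta\le2s\},s),\qquad \mathcal L(r)=\log\big(e+Tr^2+d\,n(r)\big).
$$

**Definition 1 (Effective number of arms).** Let $K_T$ be the smallest integer $k\ge2$ such that $n\big(\sqrt{k\log k/T}\big)\le k$.

Roughly, $K_T$ counts the near-optimal decisions at the resolution that $T$ rounds allow. It is always finite, and $K_T\le K$ if $\mathcal X$ has $K\ge2$ points.

**Theorem 1 (Regret bound).** *Let Assumptions 1 and 2 hold, and let $\sigma>1$. Run either MINTS with $d<2$, or rounded MINTS with any $d$. There is a constant $C$, depending only on $(\sigma,L,A,d)$, such that for every $T\ge1$,*
$$
\mathbb E\mathcal R(T)\le C\bigg(\min\Big\{\sum_{r\in\mathbb D}\frac{\mathcal K(\mathcal X_r,r)\,\mathcal L(r)}{r},\ \sqrt{K_TT\log K_T}\Big\}+\sum_{r\in\mathbb D,\,r\ge1}r\,\mathcal K(\mathcal X_r,r)\bigg).
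$$

The algorithm knows neither $T$ nor $K_T$. The last sum vanishes when all gaps are at most one. Appendix A.2 deduces Theorem 1 from the following stronger statement, which is proved in Appendix A.1.

**Theorem 2 (Refined regret bound).** *In the setting of Theorem 1, let $\delta=0$, or let $\delta\in\mathbb D$ satisfy*
$$
\mathcal K(\{\Delta\le2\delta\},\delta)\ge T\delta^2 .
$$
*Then, for every $\varepsilon\in\mathbb D\cup\{0\}$,*
$$
\mathbb E\mathcal R(T)\le T\varepsilon+C\sum_{r\in\mathbb D,\,r\ge\varepsilon}r\,\mathcal K(\mathcal X_r,r\vee\delta)\bigg(1+\frac{\mathcal L(r\vee\delta)}{(r\vee\delta)^2}\bigg).
$$

The condition on $\delta$ says that the near-optimal set is too large to be explored beyond accuracy $\delta$. MINTS then spreads its plays, so that no ball of radius $\delta$ receives many more than $\delta^{-2}$ of them in expectation.

## 4 Examples and limits

### 4.1 Unrelated arms

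In Example 1, Theorem 2 reads
$$
\mathbb E\mathcal R(T)\le T\varepsilon+C\sum_{j:\Delta_j>\varepsilon}\Delta_j\bigg(1+\frac{\log[e+T(\Delta_j\vee\delta)^2]}{(\Delta_j\vee\delta)^2}\bigg).\tag{2}
$$
The case $\delta=0$ gives the refined bound of Wang (2025), which has the form introduced by Auer and Ortner (2010) and implies (1). To obtain it, take the largest gap not exceeding the threshold in that bound, and round it up to $\varepsilon\in\mathbb D\cup\{0\}$.

Positive $\delta$ gives more. Suppose that $K^*$ arms are optimal. Take $\varepsilon=0$ and the largest $\delta\in\mathbb D$ with $T\delta^2\le K^*$. Since $u\mapsto u^{-1}\log(e+Tu^2)$ is decreasing, (2) yields
$$
\mathbb E\mathcal R(T)\lesssim(K-K^*)\sqrt{T/K^*}\,\log(eK^*)+\sum_j\Delta_j .
$$
With one suboptimal arm, the leading term is $\sqrt{T/K}\log K$. The earlier bounds give order $\sqrt T$ when that arm has gap $T^{-1/2}$. Still smaller rates are attainable when $K^*$ is known (Ji et al., 2026).

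### 4.2 Continuum of arms and pricing

Consider Example 2. The statements below hold for unmodified MINTS when $d=1$, which includes Example 3, and for rounded MINTS in every dimension.

*Worst case.* Since $n(r)\lesssim1+(M_0/r)^d$, Theorem 1 gives
$$
\mathbb E\mathcal R(T)\lesssim M_0^{\frac d{d+2}}\,T^{\frac{d+1}{d+2}}\,[\log(eM_0T)]^{\frac1{d+2}} .\tag{3}
$$
On a grid, this holds regardless of the number of grid points. The exponent of $T$ is optimal on the cube (Bubeck et al., 2011).

*Sharp peaks.* Suppose that $\Delta(x)$ is at least a fixed multiple of the distance from $x$ to a finite set. Then $K_T=O(1)$ and $\mathbb E\mathcal R(T)=O(\sqrt T)$. The bound of Kleinberg et al. (2019) gives $O(\sqrt{T\log T})$ here. It has the form of Theorem 2 with $\delta=0$, but with $\log T$ in place of $\mathcal L(r)$. On the other hand, it does not require Assumption 2.

*Many maximizers.* Suppose that $\mathcal K(\{0<\Delta\le2r\},r)=O(r^{-z})$ as $r\to0$. Suppose also that $\mathcal K(\{\Delta=0\},r)$ is at least of order $r^{-d^*}$, where $d^*>z\ge0$. Theorem 2, with $\varepsilon=0$ and $\delta$ of order $T^{-1/(d^*+2)}$, gives
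$$
\mathbb E\mathcal R(T)=O\big(T^{\frac{z+1}{d^*+2}}\log T\big).
$$
This is polynomially smaller than the zooming rate $T^{(z+1)/(z+2)}$. Potfer and Perchet (2026) obtained an exponent of this form with a dedicated hierarchical algorithm.

### 4.3 Lower bounds

The logarithmic factors in (1) and (3) come from the algorithm itself.

**Proposition 1.** *For $K\ge2$ unrelated arms and any $T$, there is a noiseless instance on which MINTS has $\mathbb E\mathcal R(T)\ge\frac\sigma4\sqrt{KT\log K}$. On $[0,1]$ with the usual metric and the uniform prior, for every $L\in(0,1)$ and all large $T$, there is a noiseless $L$-Lipschitz instance with $\mathbb E\mathcal R(T)\ge\frac18T^{2/3}\log^{1/3}T$.*

One might expect that correct constraints can only help, so that (1) would at least remain valid. This is false.

**Proposition 2.** *Fix $\sigma>1$ and an integer $k\ge2$. There are $L<1$ and $c_0>0$ with the following property. For all large $K$, some instance on a metric space of $K+2$ points satisfies Assumption 1, and MINTS with the uniform prior has $\mathbb E\mathcal R(T)\ge c_0T$ at $T=K^k$. If the constraints are ignored, its regret on the same instance is $O(K\log K)$, with a constant depending only on $\sigma$ and $k$.*

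Both propositions are proved in Appendix B.

## 5 Discussion

A prior on the optimum, combined with the profile likelihood, is enough to adapt to the geometry of a Lipschitz bandit. Several questions remain. We do not know whether rounding is necessary when $d\ge2$. Our chaining argument stops at the same entropy threshold beyond which least squares can be suboptimal (Birgé and Massart, 1993). We also do not treat the boundary cases $L=1$ and $\sigma=1$, and our constants are not optimized. Finally, it would be useful to find analogous perturbations for unimodality and concavity constraints.

## Appendix A. Proofs of Section 3

For a function $g$ on $\mathcal X$, write
$$
N_t(g)=\sum_{i\le t}g(x_i),\qquad\tilde N_t(g)=\sum_{i\le t}g(\tilde x_i),\qquad M_t(g)=\sum_{i\le t}\xi_ig(x_i).
$$
Sets are identified with their indicators, so $N_t(E)$ counts plays and $\tilde N_t(E)$ counts draws.

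### A.1 Proof of Theorem 2

The theorem follows from a bound on the number of plays in a set, proved in Appendix A.3.

**Lemma 1.** *Let $r>0$ and let $E$ be a Borel set. Suppose that either (a) $\Delta\ge r$ on $E$, or (b) $\mathcal K(\{\Delta\le2r\},r)\ge Tr^2$. Then*
$$
\mathbb EN_T(E)\lesssim\mathcal K(E,r)\,[1+r^{-2}\mathcal L(r)].
$$

Grouping the rounds by their gaps gives $\mathcal R(T)\le T\varepsilon+\sum_{r\in\mathbb D,\,r\ge\varepsilon}2rN_T(\mathcal X_r)$. Apply Lemma 1 to $\mathcal X_r$ with radius $r\vee\delta$. Condition (a) holds if $r\ge\delta$, and condition (b) holds otherwise. ∎

### A.2 Proof of Theorem 1

Take $\delta=0$ in Theorem 2. Since $r\le\mathcal L(r)/r$ for $r<1$,
$$
\mathbb E\mathcal R(T)\lesssim T\varepsilon+\sum_{r\in\mathbb D,\,r\ge\varepsilon}\frac{\mathcal K(\mathcal X_r,r)\mathcal L(r)}r+\sum_{r\in\mathbb D,\,r\ge1}r\,\mathcal K(\mathcal X_r,r).
$$
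The choice $\varepsilon=0$ gives the first bound.

For the second, let $\varepsilon_0=\sqrt{K_T\log K_T/T}$ and take $\varepsilon\in\mathbb D\cap[\varepsilon_0,2\varepsilon_0)$. For $r\ge\varepsilon$, we have $\mathcal K(\mathcal X_r,r)\le n(r)\le K_T$ and $\mathcal L(r)\lesssim\log K_T+\log(r/\varepsilon_0)$. Hence the first two terms are $\lesssim T\varepsilon_0+K_T\log K_T/\varepsilon_0=2\sqrt{K_TT\log K_T}$. ∎

### A.3 Proof of Lemma 1

#### A.3.1 Preparations

Let $q(r)=\inf_xQ_0(B(x,r))$, which is positive by compactness and Assumption 2. Every ball of radius $r$ has prior mass at most $Aq(r)$, and $q(r)\le A(r/s)^dq(s)$ for $s\le r$. Comparing the masses of disjoint balls shows that
$$
\text{a ball of radius }r\text{ contains at most }C(1+r/s)^d\text{ points at mutual distance greater than }s.\tag{4}
$$
The fibers of $\pi_s$ are called *$s$-cells*. An $s$-cell $P$ has a center $x_P\in\mathcal N_s$, and $P\subseteq B(x_P,s)$. All counts of cells and of overlapping balls below follow from (4).

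We use two elementary facts. If $\theta$ and $\theta+g$ belong to $\Theta$, then
$$
\sigma^2[\ell_t(\theta+g)-\ell_t(\theta)]=-M_t(g)-N_t\big((f-\theta)g-g^2/2\big).\tag{5}
$$
For a fixed bounded $g$, the process $\exp\{M_t(g)-N_t(g^2)/2\}$ is a nonnegative supermartingale starting at one. So is any mixture of such processes. By Ville's inequality, its supremum exceeds $e^v$ with probability at most $e^{-v}$.

The next four lemmas are proved in Appendices A.4–A.8. Their inequalities hold almost surely, simultaneously for all the times, points and functions mentioned after the random variables are introduced. These random variables need not be adapted.

**Lemma 2 (Rounding).** *Let $x\in\mathcal X$, $s>0$ and $t\ge0$.*

1. *For both algorithms, at most $Cs^{-2}$ rounds $i$ satisfy both $\rho(x_i,\tilde x_i)>s$ and $\{x_i,\tilde x_i\}\cap B(x,2s)\ne\varnothing$. In particular, $N_t(B(x,2s))\ge\tilde N_t(B(x,s))-Cs^{-2}$.*
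2. *For rounded MINTS and $\zeta\in(0,1/3]$, the number of distinct points of $B(x,s)$ played by time $t$ is at most $C\zeta^{-d}+C\zeta^2s^2N_t(B(x,2s))$.*

From now on, $\kappa=(1-L)/2$. The main lemma says that a fit with a low maximum can cheaply be given a new maximum near a good point.

**Lemma 3 (Raising a fit).** *Fix $a\in\mathcal X$, $r>0$ and $\mu\in\mathbb R$ such that $b=\mu-f(a)\in[0,3r]$. Let $B=B(a,r/32)$. There are positive random variables $Y(0),Y(1),\dots$ with $\mathbb E\sum_jY(j)\lesssim1+r^{-2}$ such that*
$$
\Lambda_t(z)\le\ell_t(\theta)+\log Y(\tilde N_t(B))+Cbr\,N_t(B(a,3r/\kappa))
$$
*for all $t$, all $z\in B$, and all $\theta\in\Theta$ with $\max\theta\le\mu-r/2$.*

**Lemma 4 (Lowering a fit).** *Fix $a\in\mathcal X$ and $r>0$. There is a random variable $Z\ge0$ with $\mathbb EZ\lesssim1$ such that*
$$
\ell_t(\theta)\ge cr^2\big[N_t(B(a,r/16))\vee\tilde N_t(B(a,r/32))\big]-Z
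$$
*for all $t$ and all $\theta\in\Theta$ with $\theta-f\ge r/2$ somewhere in $B(a,r/32)$.*

**Lemma 5 (Normalizing constant).** *Fix $r>0$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim\mathcal L(r)$ such that $S_t\ge q(r)e^{-\Xi}$ whenever $t\le T$ and some minimizer $\hat\theta$ of $\ell_t$ has $\max\hat\theta\ge f^*-r/2$.*

To prove Lemma 1, set $\mu=f^*$ in case (a) and $\mu=f^*+r$ in case (b). In both cases, $f\le\mu-r$ on $E$. Define
$$
\ell_t^-=\inf\{\ell_t(\theta):\theta\in\Theta,\ \max\theta\le\mu-r/2\}.
$$

#### A.3.2 Bounding the weight of low fits

We claim that
$$
\sum_{t=0}^{T-1}\mathbb E\big[e^{-\ell_t^-}/S_t\big]\lesssim\frac{1+r^{-2}}{q(r)} .\tag{6}
$$
Fix a point $a$ with $\Delta(a)\le2r$, and take $b,B,Y$ from Lemma 3. Let $I_t(a)$ be the indicator of the event $brN_t(B(a,3r/\kappa))\le C_1$, where the constant $C_1$ is chosen below. Integrating the bound of Lemma 3 over $z\in B$ gives
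$$
\phi_t:=\frac{I_t(a)\,e^{-\ell_t^-}}{S_t\,Q_t(B)}\lesssim\frac{Y(\tilde N_t(B))}{q(r)} .
$$
The variable $\phi_t$ is determined by the first $t$ rounds, and $\tilde x_{t+1}\in B$ has conditional probability $Q_t(B)$. Each draw in $B$ increases $\tilde N_t(B)$ by one. Therefore,
$$
\sum_{t<T}\mathbb E\big[I_t(a)e^{-\ell_t^-}/S_t\big]=\mathbb E\sum_{t<T}\phi_t\mathbf 1\{\tilde x_{t+1}\in B\}\lesssim\frac{\mathbb E\sum_jY(j)}{q(r)}\lesssim\frac{1+r^{-2}}{q(r)} .\tag{7}
$$

In case (a), let $a$ maximize $f$. Then $b=0$ and $I_t(a)=1$, so (6) follows.

In case (b), let $\mathcal A$ be a maximal subset of $\{\Delta\le2r\}$ with mutual distances greater than $r$. The $r$-balls around its points cover that set, so $|\mathcal A|\ge Tr^2$. By (4), for $t\le T$,
$$
\sum_{a\in\mathcal A}3r^2N_t(B(a,3r/\kappa))\lesssim Tr^2\le|\mathcal A| .
$$
If $C_1$ is large enough, then at each such $t$ at least half of the points $a\in\mathcal A$ have $I_t(a)=1$. Averaging (7) over $\mathcal A$ proves (6).

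#### A.3.3 Bounding the number of draws

Let $\tau_t=\log_+[Tr^2q(r)/S_t]$. We divide the rounds with $\tilde x_{t+1}\in E$ into two groups.

The first group consists of the rounds with $\Lambda_t(\tilde x_{t+1})\ge\min\{\ell_t^-,\tau_t\}$. Given the past, round $t+1$ belongs to it with probability at most
$$
Q_0(E)\bigg(\frac{e^{-\ell_t^-}}{S_t}+\frac1{Tr^2q(r)}\bigg).
$$
We have $Q_0(E)\lesssim\mathcal K(E,r)q(r)$. By (6), the expected size of this group is $\lesssim\mathcal K(E,r)(1+r^{-2})$.

In any other round, some $\theta\in\Theta$ is maximized at $x=\tilde x_{t+1}$ and has $\ell_t(\theta)<\min\{\ell_t^-,\tau_t\}$. By the definition of $\ell_t^-$,
$$
\theta(x)>\mu-r/2\ge f(x)+r/2 .
$$
Let $P$ be the $(r/32)$-cell containing $x$. Lemma 4, applied at $x_P$, gives $cr^2\tilde N_t(P)\le\tau_t+Z_P$.

In such a round we also have $\ell_t^->0$, so every minimizer of $\ell_t$ has maximum above $\mu-r/2\ge f^*-r/2$. Lemma 5 then gives $\tau_t\le\log_+(Tr^2)+\Xi$. Hence the second group contains at most
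$$
1+Cr^{-2}[\log_+(Tr^2)+\Xi+Z_P]
$$
draws in $P$. At most $C\mathcal K(E,r)$ of these cells meet $E$. Taking expectations and adding the two groups,
$$
\mathbb E\tilde N_T(E)\lesssim\mathcal K(E,r)[1+r^{-2}\mathcal L(r)].\tag{8}
$$

#### A.3.4 Final steps

For MINTS, plays and draws coincide, so (8) is the claim.

For rounded MINTS, let $E'$ be the closed $(r/2)$-neighborhood of $E$. Apply Part 1 of Lemma 2, with $s=r/2$, to each ball in a minimal $r$-cover of $E$. This gives
$$
N_T(E)\le\tilde N_T(E')+C\mathcal K(E,r)r^{-2}.
$$
Now apply (8) to $E'$, with radius $r/2$ in case (a) and radius $r$ in case (b). By (4), $\mathcal K(E',r/2)\lesssim\mathcal K(E,r)$ and $n(r/2)\lesssim n(r)$. Thus $\mathcal L(r/2)\lesssim\mathcal L(r)$, and the lemma follows. ∎

### A.4 Proof of Lemma 2

**Part 1.** For MINTS there is nothing to prove. For rounded MINTS, such a round has scale $\epsilon>s$ and plays a point of $\mathcal N_\epsilon\cap B(x,3\epsilon)$. There are at most $C$ such points, and each is played at scale $\epsilon$ at most $\epsilon^{-2}$ times. Sum over dyadic $\epsilon>s$.

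**Part 2.** Since the nets are nested, the points played at scales $\epsilon\ge\zeta s$ have mutual distances greater than $\zeta s$. At most $C\zeta^{-d}$ of them lie in $B(x,s)$.

Write $N=N_t(B(x,2s))$. Suppose that a point of $B(x,s)$ is played at a scale $\epsilon<\zeta s$ with $\epsilon\le1/2$. The scale $2\epsilon$ was then rejected. So some point of $\mathcal N_{2\epsilon}$, within distance $3\epsilon\le s$ of the played point, had already been played at least $(2\epsilon)^{-2}$ times.

The ball $B(x,2s)$ contains at most $4\epsilon^2N$ points played that often. Each has at most $C$ points of $\mathcal N_\epsilon$ within distance $3\epsilon$. Hence scale $\epsilon$ contributes at most $C\epsilon^2N$ distinct points. For $\epsilon=1$ this bound is trivial. Sum over dyadic $\epsilon<\zeta s$. ∎

### A.5 Two tools

Set $\alpha=(d+2)/4\in(d/2,1)$ for MINTS with $d<2$, and $\alpha=1/2$ for rounded MINTS. Let $\psi(s)=\min\{1,s^{-1/2}\}$. The first tool is the only place where we need either $d<2$ or rounding.

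**Lemma 6 (Noise in a ball).** *Fix a Borel set $P\subseteq B(a,s)$ and $\eta>0$. There is a random variable $U\ge0$ with $\mathbb Ee^{c_\eta U}\le1+C_\eta\psi(s)$ such that*
$$
|M_t(g\mathbf 1_P)|\le\lambda^{1-\alpha}\big[U+\eta s^2N_t(B(a,2s))\big]
$$
*for all $t$, all $\lambda\in(0,1]$, and all 1-Lipschitz $g:P\to[-\lambda s,\lambda s]$.*

*Proof.* Write $N=N_t(B(a,2s))$. For $k\ge0$, partition $P$ by the $2^{-k}s$-cells, and let $p_k$ map each piece to a fixed point in it. On $P$,
$$
g=g\circ p_0+\sum_{k\ge1}(g\circ p_k-g\circ p_{k-1}).
$$
The $k$-th term is bounded by $\min\{2\lambda,6\cdot2^{-k}\}s\le6\lambda^{1-\alpha}2^{-k\alpha}s$. It is constant on the pieces of a fixed partition $\mathcal P_k$ of $P$ with $|\mathcal P_k|\lesssim2^{kd}$. Hence
$$
|M_t(g\mathbf 1_P)|\le6\lambda^{1-\alpha}\sum_{k\ge0}2^{-k\alpha}s\sum_{F\in\mathcal P_k}|M_t(F)| .\tag{9}
$$

For a number $\vartheta_k>0$, mix the supermartingales associated with the functions $\vartheta_k\sum_F\epsilon_F\mathbf 1_F$. In the mixture, the $\epsilon_F$ are independent, equal to $1$ and $-1$ with probability $1/(4|\mathcal P_k|)$ each, and zero otherwise. A pattern with $J$ nonzero entries has probability at least $\frac12(4|\mathcal P_k|)^{-J}$.

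Let $V_k\ge0$ be the logarithm of the supremum of this mixture, so that $\mathbb P(V_k>v)\le e^{-v}$. Let $J_k$ be the number of pieces of $\mathcal P_k$ played by time $t$. The pattern $\epsilon_F=\operatorname{sign}M_t(F)$ gives
$$
\sum_{F\in\mathcal P_k}|M_t(F)|\le\frac{\vartheta_kN}2+\frac{C(k+1)J_k+1+V_k}{\vartheta_k} .
$$

Fix $\zeta\in(0,1/3]$.

- For MINTS, take $\vartheta_k=\zeta s2^{kd/2}$, use $J_k\lesssim2^{kd}$, and set $\omega_k=(k+1)2^{-k(\alpha-d/2)}$.
- For rounded MINTS, take $\vartheta_k=\zeta s$, bound $J_k$ by Part 2 of Lemma 2, and set $\omega_k=(k+1)2^{-k\alpha}$.

In both cases $\sum_k\omega_k\lesssim1$, and (9) is at most
$$
C\lambda^{1-\alpha}\sum_{k\ge0}\omega_k\big[\zeta s^2N+\zeta^{-d-1}(1+V_k)\big].
$$
For small enough $\zeta$, this is at most $\lambda^{1-\alpha}[U_0+\eta s^2N/2]$, where $U_0=C_\eta\sum_k\omega_k(1+V_k)$. Jensen's inequality gives $\mathbb Ee^{c_\eta U_0}\le C_\eta$.

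Put $U=(U_0-\eta s^2/2)_+$. The claimed inequality is trivial if $N=0$, and follows from the last bound if $N\ge1$. Finally, $\mathbb Ee^{c_\eta U}\le1+e^{-c_\eta\eta s^2/2}\,\mathbb Ee^{c_\eta U_0}$. ∎

The second tool describes the perturbations. Let $m=d+2$ and $\beta=\min\{1-\alpha,1/(4m)\}$. Given a center $a$ and a height $h>0$, put
$$
D=h+\kappa\rho(\cdot,a).
$$
Call a 2-Lipschitz function $u:\mathcal X\to[0,\infty)$ *admissible* if $u\le D$. Its *taper* is
$$
\Gamma_u=h\,(u/D)^m\le\min\{u,h\},
$$
which is zero where $D=\infty$. Call $g$ *$u$-smooth* if $|g|\le\Gamma_u$ and
$$
|g(x)-g(y)|\le\Gamma_u(x)\,\frac{\rho(x,y)}{u(x)}\qquad\text{whenever }0<\rho(x,y)\le u(x)/4 .
$$
In our applications, $u$ is the error of a fit. The power $m$ suppresses the many small regions where this error is comparable to the noise.

**Lemma 7 (Tapers).** *Fix $a$ and $h$.*

1. *Let $\theta\in\Theta$, and let $\nu$ be $(1-\kappa)$-Lipschitz. Then $u=\min\{(\nu-\theta)_+,D\}$ is admissible and $\theta+\Gamma_u/m\in\Theta$.*
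2. *If $v\le u$ are admissible, then $c\Gamma_v$ is $u$-smooth.*
3. *For $\eta>0$, there is a random variable $Z_h\ge0$ with $\mathbb Ee^{c_\eta Z_h}\le1+C_\eta\psi(h)$ such that*
$$
|M_t(g)|\le\lambda^\beta Z_h+\eta N_t(u\Gamma_u)
$$
*for all $t$, all $\lambda\in(0,1]$, all admissible $u$, and all $u$-smooth $g$ with $|g|\le\lambda D$.*

*Proof.* **Part 1.** Admissibility is clear. Consider two points $x,y$ at finite distance. If $D$ is infinite at these points, then $\theta$ is unchanged there.

Otherwise, regard $\theta+\Gamma_u/m$ as a function of the three real variables $(\theta,\nu,D)$, and move along the segment joining their values at $x$ and $y$. On this segment, $\tau=(\nu-\theta)/D$ is constant or strictly monotone. Let $\omega=(h/D)\tau^{m-1}\in[0,1]$ when $0<\tau<1$, and $\omega=0$ otherwise. Except at finitely many points, the differential is
$$
(1-\omega)\,\mathrm d\theta+\omega\,\mathrm d\nu-\omega\tau\,\mathrm dD .
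$$
Since $(1-\omega)+\omega(1-\kappa)+\omega\kappa=1$, the total change is at most $\rho(x,y)$.

**Part 2.** Clearly $\Gamma_v\le\Gamma_u$. Let $0<\rho(x,y)\le u(x)/4$, and assume $D(x)<\infty$. Then $v(y)\le\frac32u(x)$ and $D(y)\ge\frac34D(x)$. So the values of $v/D$ at $x$ and $y$ are at most $2u(x)/D(x)$. They differ by at most $3\rho(x,y)/D(x)$. Therefore,
$$
|\Gamma_v(x)-\Gamma_v(y)|\le3m2^{m-1}\,\Gamma_u(x)\rho(x,y)/u(x).
$$

**Part 3.** Let $\chi$ be the piecewise linear function that vanishes outside $(16,64)$ and has its single peak $\chi(32)=1$. Then $\sum_{s\in\mathbb D}\chi(v/s)=1$ for every $v>0$. Since $g$ vanishes where $u=0$,
$$
g=\sum_{s\in\mathbb D}\ \sum_{s\text{-cells }P}g_P,\qquad g_P=g\,\chi(u/s)\mathbf 1_P .
$$
Cells at different scales are treated as distinct. Write $D_P=D(x_P)$ and $\gamma_P=h(s/D_P)^m$.

Suppose that $g_P\not\equiv0$. Then $10s\le u\le70s$ on $B(x_P,2s)$, and $10s\le D_P<\infty$. On that ball, $D\asymp D_P$ and $\Gamma_u\asymp\gamma_P$. On $P$, the function $g_P$ is therefore $C\gamma_P/s$-Lipschitz and bounded by $C\min\{\gamma_P,\lambda D_P\}$. Applying Lemma 6 to $sg_P/(C\gamma_P)$, with a parameter $\eta'$, gives
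$$
|M_t(g_P)|\lesssim\lambda^\beta w_PU_P+\eta's\gamma_PN_t(B(x_P,2s)),
$$
where
$$
w_P=\frac{\gamma_P}s\Big(\frac{D_P}{\gamma_P}\Big)^\beta\le\Big(\frac h{D_P}\Big)^{3/4}\Big(\frac s{D_P}\Big)^{d+3/4}.
$$

A point lies in at most $C$ of the balls $B(x_P,2s)$ with $g_P\not\equiv0$, and $s\gamma_P\asymp u\Gamma_u$ on each of them. So the second terms sum to at most $C\eta'N_t(u\Gamma_u)$. Choose $\eta'$ to make this at most $\eta N_t(u\Gamma_u)$.

Define $Z_h=C\sum_Pw_PU_P$, where the sum runs over all cells with $s\le D_P<\infty$. This variable does not depend on $u$, $g$ or $\lambda$. For $R\in\{h,2h,4h,\dots\}$ and $s<2R$, at most $C(R/s)^d$ of the $s$-cells have $D_P\in[R,2R)$. For $j\in\{0,\frac12\}$, it follows that
$$
\sum_Pw_Ps^{-j}\lesssim\sum_R\Big(\frac hR\Big)^{3/4}\sum_{s\in\mathbb D,\,s<2R}\Big(\frac sR\Big)^{3/4}s^{-j}\lesssim h^{-j}.
$$
In particular, $\sum_Pw_P\lesssim1$. By Jensen's inequality, after decreasing $c_\eta$,
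$$
\mathbb Ee^{c_\eta Z_h}-1\le C_\eta\sum_Pw_P\psi(s)\le C_\eta\psi(h).\qquad∎
$$

### A.6 Proof of Lemma 3

**Step 1. The perturbation.** Let
$$
\bar f=f\vee[\mu-(1-\kappa)\rho(\cdot,a)].
$$
Since $L=1-2\kappa$, this function is $(1-\kappa)$-Lipschitz, and
$$
\bar f(a)=\mu,\qquad0\le\bar f-f\le b\,\mathbf 1_{B(a,3r/\kappa)} .
$$
Take $z$ and $\theta$ as in the lemma, and put $H=\bar f(z)-\theta(z)$. Then $\max\theta\le\bar f(z)$, $H\ge15r/32$ and $\rho(z,a)\le H/15$. Choose $h\in\mathbb D$ with $m2^mH\le h<m2^{m+1}H$. In particular, $h\ge r$.

Using tapers with center $a$ and height $h$, define
$$
\nu=\min\{\bar f,\bar f(z)\},\qquad u=\min\{(\nu-\theta)_+,D\},\qquad\theta'=(\theta+\Gamma_u/m)\vee[\bar f(z)-\rho(\cdot,z)].
$$
By Part 1 of Lemma 7, $\theta'\in\Theta$. Moreover, $\theta\le\theta'\le\theta\vee\nu\le\bar f(z)=\theta'(z)$. Thus $z$ maximizes $\theta'$, and $\Lambda_t(z)\le\ell_t(\theta')$.

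Write $G=\theta'-\theta=\Gamma_u/m+w$. The function $w$ is 2-Lipschitz and satisfies $0\le w\le(H-\Gamma_u/m)_+$. Hence $w$ is admissible and $G\le2h$. We claim that
$$
w(x)>0\quad\Longrightarrow\quad u(x)\ge\kappa H/3\ \text{ and }\ D(x)\le4h.\tag{10}
$$
Indeed, $\nu-\theta\ge H-2\rho(\cdot,z)$ everywhere. Where $w>0$, we have $\theta<\bar f(z)-\rho(\cdot,z)$, and hence $\nu-\theta>\kappa\rho(\cdot,z)$. Together, these inequalities give the lower bound on $u$.

If also $\kappa\rho(x,z)\ge2h$, then $D(x)\le2\kappa\rho(x,z)$, so $u(x)\ge D(x)/2$. This gives $\Gamma_u(x)/m\ge H$, which contradicts $w(x)>0$. Therefore $\kappa\rho(x,z)<2h$, and (10) follows.

Let $p=(1-1/\sigma)/2>0$. Where $G>0$, we have $\bar f-\theta\ge G\vee u\ge(1-p)G+pu$. Substituting this into (5),
$$
\sigma^2[\ell_t(\theta')-\ell_t(\theta)]\le-M_t(G)-\frac{N_t(G^2)}{2\sigma}-\frac pmN_t(u\Gamma_u)+2bhN_t(B(a,3r/\kappa)).\tag{11}
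$$

**Step 2. Discretization.** A direct application of Lemma 7 to $G$ would require a large $\sigma$. To cover every $\sigma>1$, we approximate $G$ from below by a member of a finite set.

Fix $\lambda\in(0,1)$, to be chosen in Step 4. Let $\mathcal C$ be a maximal subset of $\{D\le h/\lambda\}$ with mutual distances greater than $\lambda h$. For admissible $v$, define
$$
\hat v(x)=\max_{y\in\mathcal C}\Big(\lambda h\Big\lfloor\frac{v(y)}{\lambda h}\Big\rfloor-\lambda h-2\rho(x,y)\Big)_+ .
$$
Directly from this formula:

- $\hat v$ is admissible and $\hat v\le(v-\lambda h)_+$;
- $v-\hat v\le6\lambda h$ on $\{D\le h/\lambda\}$, and $\hat v=0$ on $\{D>2h/\lambda\}$;
- as $v$ varies, there are at most $C_\lambda$ different functions $\hat v$.

Put $\hat G=\Gamma_{\hat u}/m+\hat w$. Then $0\le\hat G\le G$, and $\hat G$ belongs to a deterministic set $\mathcal G_h$ of at most $C_\lambda$ functions. By the properties above and (10),
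$$
\hat G(x)>0\quad\Longrightarrow\quad u(x)\Gamma_u(x)\ge c_\lambda h^2.\tag{12}
$$

Next we check that $c(G-\hat G)$ is $u$-smooth, with $c$ independent of $\lambda$. Part 2 of Lemma 7 handles $\Gamma_u-\Gamma_{\hat u}$. The function $w-\hat w$ is 4-Lipschitz, is bounded by $h$, and vanishes where $w=0$. Suppose that $\rho(x,y)\le u(x)/4$ and that $w$ is positive at $x$ or $y$. Then (10) gives $u(x)\asymp D(x)\asymp\Gamma_u(x)\asymp h$, which yields both conditions for smoothness.

We also have $G-\hat G\le12\lambda D$. On $\{D\le h/\lambda\}$, this follows from $\Gamma_u-\Gamma_{\hat u}\le m(u-\hat u)$. Elsewhere, it follows from $G\le2h$. Part 3 of Lemma 7 now gives
$$
|M_t(G-\hat G)|\le C_0\big[\lambda^\beta Z_h+\eta N_t(u\Gamma_u)\big],
$$
where $C_0$ depends on neither $\lambda$ nor $\eta$. Fix $\eta=p/(3mC_0)$.

**Step 3. The cost of the perturbation.** Define
$$
V_h=\max_{g\in\mathcal G_h}\ \sup_{t\ge0}\Big[-M_t(g/\sigma)-\tfrac12N_t(g^2/\sigma^2)\Big].
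$$
By Ville's inequality, $\mathbb P(V_h>v)\le C_\lambda e^{-v}$.

The quantity $-M_t(\hat G)-N_t(\hat G^2)/(2\sigma)$ is at most $\sigma V_h$. It is zero unless $\hat G$ is positive at a played point, in which case (12) gives $N_t(u\Gamma_u)\ge c_\lambda h^2$.

Split the term $\frac pmN_t(u\Gamma_u)$ in (11) into three equal parts. Use one for this observation and one to absorb $C_0\eta N_t(u\Gamma_u)$. We obtain
$$
\Lambda_t(z)-\ell_t(\theta)\le W_h-cN_t(u\Gamma_u)+2bhN_t(B(a,3r/\kappa)),\tag{13}
$$
where
$$
W_h=(V_h/\sigma-c_\lambda h^2)_++C_0\lambda^\beta Z_h .
$$
For each fixed $h$, the variable $W_h$ does not depend on $t$, $z$ or $\theta$.

On $B(a,2H/15)$, we have $u\ge3H/5$ and $D\le2h$. Hence $N_t(u\Gamma_u)\gtrsim h^2N_t(B(a,2H/15))$. If $h/r$ exceeds a large constant, this ball contains $B(a,3r/\kappa)$. Since $b\le3r$, half of the negative term in (13) then absorbs the last term. Otherwise, $2bh\le Cbr$.

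By Lemma 2, $N_t(B(a,2H/15))\ge\tilde N_t(B)-Ch^{-2}$. The inequality of Lemma 3 therefore holds with
$$
Y(j)=C\sup_{h\in\mathbb D,\,h\ge r}\exp(W_h-ch^2j).
$$

**Step 4. Moments.** Since $\sigma>1$,
$$
\mathbb E\exp\big[\sqrt\sigma\,(V_h/\sigma-c_\lambda h^2)_+\big]\le1+e^{-c_\lambda h^2}\,\mathbb Ee^{V_h/\sqrt\sigma}\le1+C_\lambda\psi(h).
$$
Let $\sigma'$ be the conjugate exponent of $\sqrt\sigma$. Choose $\lambda$ so small that $\sigma'C_0\lambda^\beta\le c_\eta$, with $c_\eta$ from Lemma 7. This is possible because $C_0$ and $\eta$ do not depend on $\lambda$. Hölder's inequality gives $\mathbb Ee^{W_h}\le1+C\psi(h)$.

Since $W_h\ge0$, we conclude that
$$
\mathbb EY(0)\lesssim1+\sum_{h\in\mathbb D,\,h\ge r}\mathbb E(e^{W_h}-1)\lesssim1+\log_+(1/r),
$$
$$
\sum_{j\ge1}\mathbb EY(j)\lesssim\sum_{h\in\mathbb D,\,h\ge r}\ \sum_{j\ge1}e^{-ch^2j}\lesssim r^{-2}.\qquad∎
$$

### A.7 Proof of Lemma 4

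Use tapers with center $a$ and height $h=r$. Let $u=\min\{(\theta-f)_+,D\}$ and $G=\Gamma_u/m$. Part 1 of Lemma 7, applied to $-\theta$ and $-f$, shows that $\theta-G\in\Theta$. Hence $\ell_t(\theta-G)\ge0$.

Where $G>0$, we have $G\le u\le\theta-f$. Use (5), and then Parts 2 and 3 of Lemma 7 with $\lambda=1$ and a small constant $\eta$:
$$
\sigma^2\ell_t(\theta)\ge\frac{N_t(u\Gamma_u)}{2m}-|M_t(G)|\ge\frac{N_t(u\Gamma_u)}{4m}-CZ_r .
$$
On $B(a,r/16)$, we have $u\ge5r/16$ and $D\le2r$, so $u\Gamma_u\gtrsim r^2$. This proves the bound involving $N_t$. The bound involving $\tilde N_t$ follows from Lemma 2, after adding a constant to $Z$. ∎

### A.8 Proof of Lemma 5

Let $R=Tr^2+n(r)\ge1$, $\lambda=R^{-1/(1-\alpha)}$ and $\epsilon=\lambda r/32$. Let $\hat x$ maximize $\hat\theta$, and take $z\in B(\hat x,\epsilon)$.

The function $G=(\hat\theta-\hat\theta(z))_+$ is 1-Lipschitz and at most $\epsilon$. The function $\hat\theta-G$ lies in $\Theta$ and is maximized at $z$. Where $G>0$, we have $\hat\theta\ge f^*-r$, that is, $\hat\theta-f\ge\Delta-r$. Since $\ell_t(\hat\theta)=0$, (5) gives
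$$
\sigma^2\Lambda_t(z)\le M_t(G)+2r\epsilon T\le M_t(G)+1 .
$$

Put $E_r=\{\Delta\le2r\}$, and $E_s=\{s<\Delta\le2s\}$ for $s=2r,4r,\dots$. Partition each $E_s$ by the $(s/32)$-cells, which gives at most $Cn(r)$ pieces. For a piece $P$ of $E_s$, let $x_P$ be the center of its cell. Lemma 6 yields
$$
|M_t(G\mathbf 1_P)|\le R^{-1}(r/s)^{1-\alpha}\big[U_P+s^2N_t(B(x_P,s/16))\big].
$$

For $s=r$, the counts on the right sum to at most $CT$. For $s\ge2r$, either $G$ vanishes on $P$, or $\hat\theta-f\ge s/2$ somewhere in $P$. In the second case, Lemma 4 gives $s^2N_t(B(x_P,s/16))\lesssim Z_P$. Consequently,
$$
\Lambda_t(z)\le\Xi_0:=C+\frac CR\sum_s(r/s)^{1-\alpha}\sum_{P\subseteq E_s}(U_P+Z_P).
$$
The variable $\Xi_0$ does not depend on $t$, $z$ or $\hat\theta$, and $\mathbb E\Xi_0\lesssim1$.

Integrating over $z$ gives $S_t\ge q(\epsilon)e^{-\Xi_0}$. Finally,
$$
\log[q(r)/q(\epsilon)]\le\log A+d\log(32/\lambda)\lesssim\mathcal L(r).
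$$
So we may take $\Xi=\Xi_0+\log[q(r)/q(\epsilon)]$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Proposition 1

Let $v(r)=\sup_xQ_0(B(x,r))$. Fix a point $a$ and a number $\delta>0$, and take noiseless rewards with $f=(\delta-L\rho(\cdot,a))_+$.

For any $x$, the function $f\vee(\delta-\rho(\cdot,x))$ belongs to $\Theta$ and is maximized at $x$. It differs from $f$ by at most $\delta$, and only on $B(x,\delta)$. Thus $\Lambda_t(x)\le\delta^2N_t(B(x,\delta))/(2\sigma^2)$. For $t\le T$, Jensen's inequality gives
$$
S_t\ge\exp\Big(-\int\Lambda_t\,\mathrm dQ_0\Big)\ge\exp\Big(-\frac{T\delta^2v(\delta)}{2\sigma^2}\Big).
$$
Suppose that
$$
v(\delta/L)\le1/2\qquad\text{and}\qquad T\delta^2v(\delta)\le\sigma^2\log[1/v(\delta/L)].
$$
Then $Q_t(B(a,\delta/L))\le v(\delta/L)/S_t\le2^{-1/2}$. The gap equals $\delta$ outside this ball, so $\mathbb E\mathcal R(T)\ge T\delta/4$.

For unrelated arms, $v\equiv1/K$, and we take $\delta=\sigma\sqrt{K\log K/T}$. On the interval, $v(r)\le2r$, and $\delta=\frac12(\log T/T)^{1/3}$ satisfies both conditions for large $T$. ∎

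### B.2 Proof of Proposition 2

**The instance.** Let $\gamma=1/(40000\sigma^2k)$ and $L=1-\gamma$. The space consists of a hub $z$, a rival $y$, and $K$ leaves. The leaves are at distance 1 from $z$ and at distance 2 from each other. The rival is at infinite distance from all other points.

The rewards of $z$ and $y$ are the constants $1-\gamma$ and $1-2\gamma$. A leaf pays $-4\gamma$ with probability $1-8\gamma$ and $\frac12-4\gamma$ otherwise, so its mean is zero. Assumption 1 holds, and every play other than $z$ costs at least $\gamma$. If the constraints are ignored, (1) gives regret $O(K\log K)$ at $T=K^k$.

**The profile loss.** Suppose that $z$ has not been played. Setting $\theta(z)=0$ shows that the empirical means can be fitted exactly, and that $\Lambda_t$ vanishes at $y$ and at every unplayed leaf. Let $J_t$ count the played leaves whose empirical mean is $-4\gamma$. For any such leaf $j$,
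$$
\Lambda_t(j)\ge\frac{\min\{N_t(j),N_t(y)\}}{10\sigma^2},\qquad\Lambda_t(z)\ge\frac{\gamma^2\min\{N_t(y),J_t\}}{2\sigma^2}.\tag{14}
$$
For the first bound, $\theta(j)\ge\theta(y)$ forces $\theta(j)\ge0.45$ or $\theta(y)\le0.45$. For the second, suppose that $z$ maximizes $\theta$. Then either $\theta(y)\le\theta(z)\le1-3\gamma$, or every leaf has fitted value above $-3\gamma$.

**Persistently underestimated leaves.** Let $n=\lceil30\sigma^2\log T\rceil$. Generate independent reward sequences in advance, and assign them to the leaves in order of first play. Call a sequence, and its leaf, *unlucky* if its first $10n$ entries equal $-4\gamma$. For large $K$, this has probability at least $e^{-160\gamma n}\ge K^{-1/8}$.

Unplayed leaves have the largest possible posterior weight. So the first $t_0=\lfloor K^{1/3}\rfloor$ rounds play distinct leaves, except with probability at most $t_0(t_0+2)/(K-t_0)=o(1)$. By Chebyshev's inequality, at least $K^{1/6}$ of the first $t_0$ sequences are unlucky with probability $1-o(1)$.

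There are two ways for an unlucky leaf $j$ to receive play number $10n+1$ by time $T$, before $z$ is played.

- It happens while $N_t(y)\ge n$. By (14), this has probability at most $T^{-3}$ in each round.
- It happens while $N_t(y)<n$. Then fewer than $n$ of the first $10n$ plays in $\{j,y\}$ went to $y$. Each of these goes to $y$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-3n}\le T^{-3}$.

Take a union bound over leaves and rounds. With probability $1-o(1)$, the hub is not played in the first $t_0$ rounds, and $J_t\ge K^{1/6}$ for $t_0\le t\le T$ as long as the hub remains unplayed.

**The hub may never be played.** Let $w_i=\exp[-\gamma^2\min\{i,K^{1/6}\}/(2\sigma^2)]$. Suppose that $z$ is unplayed, $N_t(y)=i$ and $J_t\ge K^{1/6}$. By (14), a play in $\{y,z\}$ goes to $y$ with conditional probability at least $1/(1+w_i)$.

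Hence the probability that $z$ is first played in a round $t+1\le T$ with $J_t\ge K^{1/6}$ is at most
$$
1-\prod_{i<T}(1+w_i)^{-1}\le1-\exp\Big(-\sum_{i<T}w_i\Big).
$$
Since $T=K^k$, the sum $\sum_{i<T}w_i$ stays bounded as $K\to\infty$. So the last display is at most $1-c_1$, where $c_1>0$ depends only on $\sigma$ and $k$. For large $K$, the hub therefore remains unplayed through round $T$ with probability at least $c_1/2$. This gives $\mathbb E\mathcal R(T)\ge c_1\gamma T/2$. ∎
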